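# Interpolation without Overfitting at a Sample-Independent Scale: Two-Layer ReLU Networks and Low-Frequency Targets on Spheres of Dimension at Least Ten

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear frequency principle model explains why a linearized neural network does not overfit a low-frequency target. We prove the same conclusion for a network that learns features and is trained forever. The network is a bias-free two-layer ReLU network on $\mathbb S^d$, $d\ge10$, of width $m\ge n^4$. Both layers follow unregularized gradient flow on $n$ noiseless samples from a bounded density, starting from a balanced antisymmetric initialization. If the uniform norm of the population mean-field residual is integrable in time, then with high probability the network converges to an interpolant with mean squared test error $O(n^{-2+4/d})$. We verify this condition in two cases. For smooth positive densities, it holds for every sufficiently smooth target that the architecture can represent, once the output scale exceeds a constant independent of $n$. For uniform inputs, it holds at every output scale for such targets close enough to a linear function, where the neurons can condense arbitrarily strongly.

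---

Neural networks with far more parameters than training samples are routinely trained until they fit the samples exactly, and they often still predict well. Explaining this is an old problem [1,2]. Most exact fits predict badly, so any explanation must say which fit the training dynamics selects.

The frequency principle (F-Principle) is the observation that training fits low frequencies before high ones [3]. Zhang, Luo, Ma and Xu [4,5] built on it the linear frequency principle (LFP) model. Its limit is the interpolant that minimizes a frequency-weighted energy, the FP-energy, and they bound its mean squared test error by $O(n^{-1/2})$. They derive the model from a network linearized at initialization [6], and suggest that the mechanism survives where the linearization fails.

The difficulty with this suggestion lies at the end of training. The slowest mode on $n$ samples relaxes at a rate that vanishes as $n\to\infty$. The standard proofs of convergence to zero loss protect that mode by letting the output scale grow like a power of $n$, which freezes the features [7,8]. At a fixed scale one is in the mean-field regime [9], where the neurons move by distances that do not vanish with $n$.

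Two recent works come closest. Glasgow and Bruna [10] show, for smooth activations, that a time-integrable population residual gives uniform-in-time bounds on the network output. They allow label noise and discrete steps and track the dimension, which we do not. Their bounds are at best of order $1/n$, and they do not give interpolation or convergence of the weights. Chizat, Colombo, Colombo and Fernández-Real [11] prove local polynomial convergence of the ReLU population flow with nonnegative output weights.

In this letter we follow a finite ReLU network on finite data to infinite time, at a scale independent of $n$, in the setting of the abstract. Theorem 1 shows that a time-integrable population residual forces interpolation, test error $O(n^{-2+4/d})$, and agreement of the weights with the population flow at all times. Theorem 2 derives this integrability from the F-Principle for two classes of targets, so that no assumption on the trajectory remains. The main new tool is Lemma 2. It shows that the lower bound on the slowest rate survives every data-dependent motion of the neurons of size slightly below $n^{-3/d}$.

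***Network and nonlinear FP model.*** Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$ and $\tau$ its uniform probability measure. The inputs $x_1,\dots,x_n$ are independent with law $\rho=p\tau$, where $p\le p_+$. The labels are $f^*(x_i)$ for a bounded target $f^*$. We write $\rho_n$ for the empirical measure, and $\|\cdot\|_\rho$, $\|\cdot\|_n$, $\|\cdot\|_\infty$ for the norms of $L^2(\rho)$, $L^2(\rho_n)$, $L^\infty(\rho)$. Put $\sigma(z)=\max(z,0)$ and $\mathbf 1_w(x)=\mathbf 1\{w\cdot x>0\}$. The network is

$$f_\theta(x)=\frac\alpha m\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad \theta_j=(a_j,w_j),\qquad \|\theta\|_m^2=\frac1m\sum_j|\theta_j|^2 .$$

The output scale $\alpha=\sqrt m$ gives the kernel regime, and a fixed $\alpha$ gives the mean-field regime.

The width $m$ is even and the initialization is antisymmetric [12]. Draw $\omega_1,\dots,\omega_{m/2}$ independently from $\tau$ and put $\omega_{j+m/2}=\omega_j$. Then set $\theta_j(0)=(\varsigma_j,\omega_j)$, where $\varsigma_j=1$ for $j\le m/2$ and $\varsigma_j=-1$ otherwise. With $u_t=f_{\theta(t)}-f^*$, gradient flow on $\frac12\|u_t\|_n^2$ reads, after a constant change of time,

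$$\dot a_j=-\frac1{\alpha n}\sum_i u_t(x_i)\sigma(w_j\cdot x_i),\qquad \dot w_j=-\frac{a_j}{\alpha n}\sum_i u_t(x_i)\sigma'_{ji}x_i. \tag{1}$$

Here $\sigma'_{ji}(t)\in[0,1]$ equals $\mathbf 1_{w_j}(x_i)$ whenever $w_j\cdot x_i\ne0$. A *trajectory* is any absolutely continuous solution of this differential inclusion. Trajectories exist because the right side is upper semicontinuous with compact convex values. Our results hold for all of them.

At infinite width and sample size, the neuron $\bar\theta_t=(\bar a,\bar w)$ started from $(\varsigma,\omega)$ obeys

$$\dot{\bar a}=-g_t(\bar w),\qquad \dot{\bar w}=-\bar a\nabla g_t(\bar w),\qquad g_t(w)=\frac1\alpha\int\bar u_t(x)\sigma(w\cdot x)\,d\rho. \tag{2}$$

Here $\bar u_t=\bar f_t-f^*$ and $\bar f_t(x)=\alpha\,\mathbb E\,\bar a\sigma(\bar w\cdot x)$, with $(\varsigma,\omega)$ uniform on $\{\pm1\}\times\mathbb S$. We call (2) the *population flow*. We write $\bar\theta(t)$ for the $m$ neurons obtained by moving $\theta(0)$ along it, and we set

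$$\Lambda=\frac1\alpha\int_0^\infty\|\bar u_t\|_\infty\,dt .$$

Replacing $f^*$ by $f^*/\alpha$ reduces both flows to $\alpha=1$. We assume $\alpha=1$ in the rest of this part and in all proofs.

The derivative of $w_j\cdot x_i$ vanishes almost everywhere on its zero set, so the chain rule applies to (1). It gives

$$\frac d{dt}\tfrac12\|u_t\|_n^2=-\|\dot\theta\|_m^2,\qquad a_j=\varsigma_j|w_j|\ne0 . \tag{3}$$

For the second identity, note that $a_j^2-|w_j|^2$ is conserved and $|\frac d{dt}\log|w_j||\le\|u_t\|_n$. In particular, trajectories are global. The analogous identities hold for (2).

The functions $\mathbf 1_w$ and $\mathbf 1_{w'}$ differ on a set of $\tau$-measure $\angle(w,w')/\pi$. Hence

$$|\nabla g_t|\le\|\bar u_t\|_\rho,\qquad |\nabla g_t(w)-\nabla g_t(w')|\le p_+\|\bar u_t\|_\infty\frac{|w-w'|}{|w|}. \tag{4}$$

Thus (2) is a locally Lipschitz equation for $\bar w\in C(\{\pm1\}\times\mathbb S;\mathbb R^{d+1}\setminus\{0\})$. Its solution is unique and global, and on bounded time intervals it depends continuously on $f^*\in L^\infty$.

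The direction $\bar\omega=\bar w/|\bar w|$ moves on $\mathbb S$ with velocity $-\varsigma\nabla_{\mathbb S}g_t$. If $\int_0^t\|\bar u\|_\infty\le\Lambda_0$, then (4) gives, with $C=C(d,p_+,\Lambda_0)$,

$$C^{-1}\le|\bar w|\le C,\qquad |\dot{\bar\theta}_t|\le C\|\bar u_t\|_\infty,\qquad \omega\mapsto\bar\omega_t\ \text{ is a $C$-bi-Lipschitz bijection of }\mathbb S. \tag{5}$$

To see the F-Principle, let $\mu_\pm$ be the density with respect to $\tau$ of the directions of the neurons of sign $\pm$, weighted by $\frac12|\bar w|^2$. Put $M=\mu_++\mu_-$ and define, on the sphere,

$$\mathcal Tv(x)=\int\sigma(\omega\cdot x)v(\omega)\,d\tau(\omega),\qquad \mathcal L_Mg=2Mg-\operatorname{div}(M\nabla g).$$

Then $\bar f=\mathcal T(\mu_+-\mu_-)$, and (2) becomes

$$\partial_t\bar u=-\mathcal T\mathcal L_Mg,\qquad \partial_t\mu_\pm=\mp\mathcal L_{\mu_\pm}g,\qquad g=\mathcal T(p\bar u),\qquad\mu_\pm(0)=\tfrac12. \tag{6}$$

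Let $s=(d+1)/2$. The operator $\mathcal T$ multiplies spherical harmonics of degree $k$ by a number $\hat\sigma_k$. This number is zero for odd $k\ge3$, and otherwise $|\hat\sigma_k|\asymp(1+k)^{-s-1}$ [13, Appendix D]. So the $L^2(\tau)$ closure of the functions that the architecture can represent is

$$\mathcal V=\{\text{even functions}\}\oplus\{\text{linear functions}\}.$$

Freezing $M=1$ in (6) gives an LFP model on $\mathcal V$ with rates $\gamma_k=(2+k(k+d-1))\hat\sigma_k^2\asymp(1+k)^{-(d+1)}$. Its FP-energy $\sum_k\gamma_k^{-1}\|f^*_k\|^2$, where $f_k^*$ is the component of degree $k$, is equivalent to the squared Sobolev norm $\|f^*\|_{H^s}^2$. In the nonlinear model (6), the coefficient $M$ is learned.

***Theory for interpolation without overfitting.*** Throughout, $\varepsilon=1/(10d(d+2))$.

**Theorem 1.** *Let $d\ge10$ and suppose $\Lambda\le\Lambda_0<\infty$. Let $n\ge n_0(d,p_+,\Lambda_0)$ and $m\ge n^4$. With probability at least $1-n^{-\varepsilon/2}$ over the sample and the initialization, every trajectory has the following properties.*

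(i) *Interpolation. The weights converge to a limit $\theta(\infty)$, and $f_{\theta(\infty)}(x_i)=f^*(x_i)$ for all $i$.*

(ii) *Generalization. For all $n\le t\le\infty$,*
$$\|f_{\theta(t)}-f^*\|_\rho^2\le\alpha^2\Lambda^2n^{-2+4/d}.$$

(iii) *Prediction of the weights. For all $t\ge0$,*
$$\|\theta(t)-\bar\theta(t)\|_m^2\le\Lambda^2n^{-1+4/d}.$$

The proof has two stages. Up to a time slightly below $n$, the network follows the population flow. The rest of the fit then needs only a short path, along which the tangent Gram matrix cannot degenerate. In this part, $C,c>0$ depend only on $d,p_+,\Lambda_0$, and $n$ is large.

We use the relative Vapnik–Chervonenkis inequalities [14, Theorem 5.1]. Suppose that a class of sets has at most $S$ traces on any $2n$ points. With probability at least $1-\eta$, every set $A$ in the class satisfies

$$\rho(A)\le2\rho_n(A)+\frac{4\log(8S/\eta)}n, \tag{7}$$

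and also the inequality with $\rho$ and $\rho_n$ exchanged.

The first lemma is a two-sided variant of the optimistic rates of [15]. It is proved by sparsification, as for margin bounds [16]. Let $\mathcal D$ be the set of functions $\sum_{k=1}^2(b_k+v_k\cdot x)\mathbf 1_{w_k}(x)$.

**Lemma 1.** *With probability at least $1-1/n$, the following holds simultaneously for all $V>0$ and all random elements $\phi$ of $\mathcal D$ with $\sup_{x\in\mathbb S}\mathbb E\phi(x)^2\le V$. The mean $F=\mathbb E\phi$ satisfies*

$$\|F\|_\rho^2\le32\|F\|_n^2+\frac{CV\log^3n}n,\qquad \|F\|_n^2\le32\|F\|_\rho^2+\frac{CV\log^3n}n .$$

*Proof.* By scaling take $V=1$, so that $|F|\le1$. For $n^{-1/2}\le z\le1$, let $N=\lceil64/z^2\rceil$. Let $K$ be the least odd integer above $8\log n$. Let $\tilde F$ be the pointwise median of $K$ independent averages, each of $N$ independent copies of $\phi$. By the inequalities of Chebyshev and Hoeffding,

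$$\mathbb P(|\tilde F(x)-F(x)|>z/4)\le e^{-K/8}\le1/n\qquad\text{for every }x .$$

We count the traces of the sets $\{|\tilde F|>z/2\}$ on $2n$ points. The $2NK$ half-spaces have at most $n^{CNK}$ joint patterns. Given a pattern, each average is linear in at most $CN$ parameters, so its comparisons with $\pm z/2$ have at most $n^{CN}$ outcomes. Hence $\log S\le CN\log^2n$.

Apply (7) to these classes for all $N\le65n$, and average over $\tilde F$. This gives

$$\rho(|F|>z)\le2\rho_n(|F|>z/4)+\frac{C\log^2n}{nz^2},$$

and the same with the measures exchanged. Integrate against $2z\,dz$. The range $z<n^{-1/2}$ contributes at most $1/n$. ∎

Put
$$\ell=n^{-2/d-2\varepsilon},\qquad \kappa=n^{-\varepsilon}\ell .$$

**Lemma 2.** *With probability at least $1-Cn^{-\varepsilon}$, the sample has the following property. Let $(\omega,\omega')$ be any pair of random vectors in $\mathbb R^{d+1}$ with $\omega\sim\tau$ and $\mathbb E|\omega-\omega'|^2\le\kappa^3$. Their joint law may depend on the sample. Then*

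$$\mathbb E\Big(\sum_iz_i\mathbf 1_{\omega'}(x_i)\Big)^2\ge c\,\ell\,|z|^2\qquad\text{for all }z\in\mathbb R^n. \tag{8}$$

For uniform inputs, both exponents are optimal up to the terms in $\varepsilon$. The closest two inputs are at distance of order $n^{-2/d}$. The neurons that separate them have measure of that order, and they can be moved away at a mean squared cost of order $n^{-6/d}$. For bounds at random initialization in arbitrary dimension see [17], and for stability under deletion of neurons in high dimension see [18].

*Proof.* We apply a high-pass filter in the neuron variable. We then adapt the filter to the moved neurons, as in local polynomial reproduction [19]. We work on the event of Lemma 1 and assume $\sin\angle(x_i,x_{i'})\ge n^\varepsilon\ell$ for all $i\ne i'$. The latter fails with probability at most $Cn^{-d\varepsilon}$.

*The filter.* Let $W$ be standard Gaussian in $\mathbb R^{d+1}$, let $Z$ be independent and uniform in the unit ball, and put $Y=W+\ell Z$. Write $\mathbb E_W$ for expectation given $W$. Let $\mathcal P$ be the polynomials of degree at most $k=\lceil2/\varepsilon\rceil$. Choose a radial polynomial $\chi$ with $\mathbb E\chi(Z)^2=1$ that is orthogonal to $\mathcal P$ under the law of $Z$. Then

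$$\bar\xi_W(x):=\mathbb E_W[\chi(Z)\mathbf 1_Y(x)]=h(W\cdot x/\ell),\qquad h(y)=\mathbb E[\chi(Z)\mathbf 1\{y+Z_1>0\}].$$

The function $h$ is supported in $[-1,1]$, and its moments of order below $k$ vanish. It is not zero. Otherwise $\chi$ would be orthogonal to all powers $(Z\cdot x)^j$, and these span the polynomials. Hence $\mathbb E\bar\xi_W(x_i)^2\ge c\ell$.

Given $W\cdot x_{i'}$, the variable $W\cdot x_i$ is Gaussian with standard deviation at least $n^\varepsilon\ell$. Taylor expansion of its density gives

$$|\mathbb E\bar\xi_W(x_i)\bar\xi_W(x_{i'})|\le C\ell n^{-\varepsilon(k+1)}\le C\ell n^{-2}\qquad(i\ne i').$$

By diagonal dominance,

$$\mathbb E\Big(\sum_iz_i\bar\xi_W(x_i)\Big)^2\ge c\ell|z|^2. \tag{9}$$

*The adapted filter.* Realize $\omega$ as $Y/|Y|$, and draw $\omega'$ from its conditional law given $\omega$. Put $Y'=|Y|\omega'$ and $Z'=(Y'-W)/\ell$. Then $\mathbb E|Y-Y'|^2\le C\kappa^3$. Let

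$$G=\{|Z-Z'|\le1\},\qquad \eta_W^2=\mathbb E_W\min(|Z-Z'|^2,1).$$

Work in the conditional $L^2$ space given $W$. Let $\chi'$ be the projection of $\mathbf 1_G\chi(Z)$ onto the orthogonal complement of $\{\mathbf 1_GP(Z'):P\in\mathcal P\}$. Then $\chi'$ vanishes off $G$, has norm at most $1$, and is orthogonal to every $P(Z')$ with $P\in\mathcal P$.

By equivalence of norms on $\mathcal P$, we have $\|\mathbf 1_GP(Z')-P(Z)\|\le C\eta_W\|P(Z)\|$. If $C\eta_W\le\frac12$, the orthogonality of $\chi(Z)$ to $P(Z)$ gives

$$|\langle\chi(Z),\mathbf 1_GP(Z')\rangle|\le2C\eta_W\|\mathbf 1_GP(Z')\| .$$

So the component removed by the projection has norm at most $2C\eta_W$. This bound is trivial when $C\eta_W>\frac12$. Also $\|\mathbf 1_{G^c}\chi(Z)\|\le C\eta_W$. Therefore

$$\mathbb E(\chi'-\chi(Z))^2\le C\,\mathbb E\eta_W^2\le C\kappa^3/\ell^2\le C\kappa. \tag{10}$$

Define $\xi_W(x)=\mathbb E_W[\chi'\mathbf 1_{Y'}(x)]$ and $\Xi_W=\xi_W-\bar\xi_W$. By Cauchy–Schwarz, the left side of (8) is at least $\mathbb E(\sum_iz_i\xi_W(x_i))^2$. In view of (9), it suffices to show $\mathbb E(\sum_iz_i\Xi_W(x_i))^2=o(\ell)|z|^2$. By duality, this follows from

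$$n\|F_\psi\|_n^2=o(\ell)\quad\text{uniformly over }\ F_\psi=\mathbb E[\psi(W)\Xi_W],\quad\mathbb E\psi(W)^2=1. \tag{11}$$

*The population norm of $F_\psi$.* We can write $\Xi_W=\int\mathbf 1_y\,\lambda_W(dy)$. The signed measure $\lambda_W$ has total variation at most $2$, is supported within distance $2\ell$ of $W$, and annihilates $\mathcal P$.

For nonzero $y,y'$ we have $\int\mathbf 1_y\mathbf 1_{y'}\,d\tau=\frac12-\frac{\angle(y,y')}{2\pi}$. Its $y$-derivatives of order $k+1$ are bounded by $C\operatorname{dist}(y,\mathbb Ry')^{-k-1}$. Hence

$$\Big|\int\Xi_W\mathbf 1_{y'}\,d\tau\Big|\le C\min\Big(1,\frac{\ell}{\operatorname{dist}(W,\mathbb Ry')}\Big)^{k+1}.$$

The distance on the right is the norm of a standard Gaussian in $\mathbb R^d$, and $k>d$. So the right side has expectation at most $C\ell^d$, uniformly in $y'$. Integrating in $y'$ against a second measure $\lambda_{\tilde W}$ and using Schur's test, we obtain $\|F_\psi\|_\rho^2\le C\ell^d$.

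*The empirical norm of $F_\psi$.* We have $F_\psi=\mathbb E[\psi\phi]$, where $\phi=\chi'\mathbf 1_{Y'}-\chi(Z)\mathbf 1_Y\in\mathcal D$. For every $x$,

$$\mathbb P(\mathbf 1_Y(x)\ne\mathbf 1_{Y'}(x))\le\mathbb P(|Y\cdot x|\le\kappa)+\mathbb P(|Y-Y'|>\kappa)\le C\kappa .$$

With (10), this gives $\mathbb E\phi(x)^2\le C\kappa$. Under the probability measure $\psi^2d\mathbb P$, the element $\phi/\psi$ of $\mathcal D$ has mean $F_\psi$ and pointwise second moment at most $C\kappa$. Lemma 1 now yields

$$n\|F_\psi\|_n^2\le Cn\ell^d+C\kappa\log^3n=o(\ell),$$

because $n\ell^{d-1}\le n^{-1+2/d}$. This proves (11). ∎

*Proof of Theorem 1.* If $\Lambda=0$, then $f^*=0$ almost everywhere and nothing moves. So assume $\Lambda>0$. Put

$$\nu=\frac1{d+2},\qquad t_*=n^{1-\nu-5\varepsilon},\qquad \delta_0^2=\Lambda^2n^{-1+4\varepsilon},\qquad\delta_1^2=\Lambda^2n^{-1+4/d-20\varepsilon},$$

and note that $2\nu=2/d-40\varepsilon$.

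*Step 1: the good event.* Almost surely, no $d+1$ inputs lie in a hyperplane through the origin, and $\max_i|\bar u_t(x_i)|\le\|\bar u_t\|_\infty$ for all $t$. We assume the conclusions of Lemmas 1 and 2, together with the following five properties. Each fails with probability at most $Cn^{-\varepsilon}$.

(a) Every intersection $A$ of two slabs $\{|w\cdot x|\le b\}$ satisfies $\rho_n(A)\le2\rho(A)+C\log n/n$. This follows from (7).

(b) For all $t$, $w\ne0$ and $b>0$, the fraction of indices $j$ with $\sin\angle(\bar w_j(t),w)\le b$ is at most $Cb^d+Cn^{-3}$. To see this, apply (7) to spherical caps and the initial directions, and use (5).

(c) Let $\mathcal E_t=\sup_w|\int\bar u_t(x)\mathbf 1_w(x)\,x\,d(\rho_n-\rho)|$ and $\zeta_t=f_{\bar\theta(t)}-\bar f_t$. Then

$$\int_0^\infty\mathcal E_t\,dt\le n^{-\varepsilon}\delta_0,\qquad \int_0^{t_*}\|\zeta_t\|_n^2\,dt+\|\zeta_{t_*}\|_n^2+\|\zeta_{t_*}\|_\rho^2\le\Lambda^2n^{-2}.$$

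Both follow from Markov's inequality. The usual bound for VC classes gives $\mathbb E\mathcal E_t\le C\|\bar u_t\|_\infty n^{-1/2}$. By (5), the output of each antisymmetric pair is at most $C\Lambda$ in absolute value, so $\mathbb E\zeta_t(x)^2\le C\Lambda^2/m$.

(d) We have

$$\int_{t_*/2}^{t_*}\|\bar u_t\|_n^2\,dt+t_*\|\bar u_{t_*}\|_n^2+\sup_{t\ge t_*}\|\bar\theta(t)-\bar\theta(t_*)\|_m^2\le\frac{\Lambda^2n^\varepsilon}{t_*}.$$

Indeed, $\|\bar u_t\|_\rho$ is nonincreasing, so it is at most $\Lambda/t$. The population version of (3) then gives $\int_t^{2t}(\mathbb E|\dot{\bar\theta}|^2)^{1/2}\le\Lambda t^{-1/2}$. Summing over dyadic intervals and using Minkowski's inequality, we see that the left side has expectation at most $C\Lambda^2/t_*$.

(e) Let $\bar\pi$ be the law of $\bar\omega_{t_*}$ for positive neurons. Its squared quadratic Wasserstein distance from the empirical measure of $(\bar\omega_j(t_*))_{j\le m/2}$ is at most $n^{-7/d}$. Indeed, for laws on the unit ball of $\mathbb R^{d+1}$ with $d+1>4$, the expectation is at most $Cm^{-2/(d+1)}$ [20, Theorem 1].

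*Step 2: comparison with the population flow.* The coupling below, and the use of integrability in Grönwall's inequality, follow [10]. Let $\Delta_j=(\Delta a_j,\Delta w_j)=\theta_j-\bar\theta_j$, $D=\|\Delta\|_m$ and $e_t=f_{\theta(t)}-\bar f_t$. Put

$$v_j=\Delta a_j\,w_j+a_j\Delta w_j,\qquad\bar v_j=\Delta a_j\,\bar w_j+\bar a_j\Delta w_j,\qquad L(x_i)=\frac1m\sum_j\sigma'_{ji}\,v_j\cdot x_i .$$

Since $u_t=e_t+\bar u_t$, equations (1) and (2) give

$$\frac12\frac d{dt}D^2=-\langle e_t,L\rangle_n-\frac1m\sum_j\big[v_j\cdot G_j-\bar v_j\cdot\nabla g_t(\bar w_j)\big],\qquad G_j=\frac1n\sum_i\bar u_t(x_i)\sigma'_{ji}x_i .$$

We have $|v_j-\bar v_j|\le|\Delta_j|^2$, $|\bar v_j|\le C|\Delta_j|$ and $|G_j|\le\|\bar u_t\|_\infty$. At most $d$ inputs are orthogonal to $w_j$, so (4) gives

$$|G_j-\nabla g_t(\bar w_j)|\le\mathcal E_t+C\|\bar u_t\|_\infty(n^{-1}+|\Delta_j|).$$

Define the remainder $Q=L-(f_\theta-f_{\bar\theta})$, so that $L=e_t-\zeta_t+Q$. We obtain

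$$\frac d{dt}D^2+\|e_t\|_n^2\le C\|\bar u_t\|_\infty D^2+C\Big(\mathcal E_t+\frac{\|\bar u_t\|_\infty}n\Big)D+2\|\zeta_t\|_n^2+2\|Q\|_n^2. \tag{12}$$

*Step 3: the remainder.* The $j$th term of $mQ(x_i)$ equals

$$\sigma'_{ji}\,\Delta a_j\,\Delta w_j\cdot x_i+\bar a_j\big(\sigma(\bar w_j\cdot x_i)-\sigma'_{ji}\,\bar w_j\cdot x_i\big).$$

Hence
$$|Q(x_i)|\le D^2+\frac Cm\sum_j|\Delta_j|\,\mathbf 1\{|\bar w_j\cdot x_i|\le|\Delta_j|\}.$$

Neurons with $|\Delta_j|>1$ contribute at most $CD^2$ to $\|Q\|_n$. By (a), those with $|\Delta_j|\le1/n$ contribute at most $CD(\log n/n)^{1/2}$. Split the others into $O(\log n)$ dyadic classes $E$, on each of which $b/2<|\Delta_j|\le b\le1$. Such a class contains a fraction $\eta\le4D^2/b^2$ of the neurons.

The one- and two-dimensional marginals of $\rho$ have bounded densities. By (a), the squared norm of the contribution of $E$ is therefore at most

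$$\frac{Cb^2}{m^2}\sum_{j,j'\in E}\min\Big(b,\frac{b^2}{\sin\angle(\bar w_j,\bar w_{j'})}\Big)+\frac{CD^2\log n}n .$$

We bound the first term in two ways. It is at most $Cb^3\eta^2\le CD^4/b$. By (b), it is also at most

$$Cb^2\eta\int_0^b\Big[\min\big(\eta,(b^2/y)^d\big)+n^{-3}\Big]dy\le Cb^4\eta^{2-1/d}+CD^2n^{-3}\le CD^{4-2/d}b^{2/d}+CD^2n^{-3}.$$

Use the first bound for $b\ge D^{2\nu}$ and the second otherwise. Summing over the classes gives

$$\|Q\|_n^2\le CD^2\Big(D^{2-2\nu}+\frac{\log n}n\Big)\log^2n .$$

In particular, $\|Q\|_n^2\le D^2/t_*$ whenever $D\le\delta_0$.

*Step 4: the first stage.* As long as $t\le t_*$ and $D\le\delta_0$, inequality (12), property (c) and Grönwall's inequality give

$$D(t)^2+\int_0^t\|e\|_n^2\le Cn^{-\varepsilon}\delta_0^2 .$$

By continuity, this holds on all of $[0,t_*]$. The training loss is nonincreasing and $\delta_0^2\le\Lambda^2/t_*$. With (d), we get

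$$\|u_{t_*}\|_n^2\le\frac2{t_*}\int_{t_*/2}^{t_*}\|u_t\|_n^2\,dt\le\frac{C\Lambda^2n^\varepsilon}{t_*^2}=C\Lambda^2n^{-2+2/d-29\varepsilon}. \tag{13}$$

*Step 5: the second stage.* We claim that

$$\|\dot\theta(t)\|_m^2\ge\frac{c\ell}n\|u_t\|_n^2\qquad\text{whenever }\|\theta(t)-\bar\theta(t_*)\|_m\le\delta_1. \tag{14}$$

By (e), we can couple $\omega\sim\bar\pi$ with a uniform index $J\le m/2$ so that $\mathbb E|\omega-\bar\omega_J(t_*)|^2\le n^{-7/d}$. Reweight this coupling by $(d\tau/d\bar\pi)(\omega)$, which is at most $C$ by (5). Now $\omega\sim\tau$ and $\mathbb P(J=j)\le C/m$.

Put $\omega'=w_J(t)/|\bar w_J(t_*)|$ if this vector has norm at least $\frac12$, and $\omega'=0$ otherwise. Then

$$\mathbb E|\omega-\omega'|^2\le C(n^{-7/d}+\delta_1^2)\le\kappa^3=n^{-6/d-9\varepsilon}.$$

Here we used $-1+4/d\le-6/d$, which is the assumption $d\ge10$. So Lemma 2 applies. As in its proof, we also have $\mathbb P(\omega'\cdot x_i=0)\le C\kappa$.

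When $\omega'\ne0$, we have $a_J^2\ge c$ by (3) and (5). In that case $\sigma'_{Ji}=\mathbf 1_{\omega'}(x_i)$ except at the at most $d$ inputs orthogonal to $\omega'$. Therefore

$$\frac1m\sum_ja_j^2\Big(\sum_iz_i\sigma'_{ji}\Big)^2\ge c\,\mathbb E\Big(\sum_iz_i\mathbf 1_{\omega'}(x_i)\Big)^2-C\kappa|z|^2\ge c\ell|z|^2 .$$

Apply this to each coordinate of $u_t(x_i)x_i/n$ and add the results. This proves (14).

By (3) and (14), $-\frac d{dt}\|u_t\|_n\ge(c\ell/n)^{1/2}\|\dot\theta\|_m$ while the trajectory stays in the ball of (14). By (13), the squared length of its path in that ball after time $t_*$ is at most

$$\frac{Cn}\ell\|u_{t_*}\|_n^2\le Cn^{-7\varepsilon}\delta_1^2 .$$

Since $D(t_*)\le\delta_0=o(\delta_1)$, the trajectory never leaves the ball. It has finite length, and its training loss decays exponentially. This proves (i). Together with Step 4 and (d), it also proves (iii).

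*Step 6: the test error.* For $t\ge t_*$, let $F=f_{\theta(t)}-f_{\bar\theta(t_*)}=\frac1m\sum_j\phi_j$, where $\phi_j\in\mathcal D$ is the difference of the $j$th neurons. The numbers $N_j=\sup_{\mathbb S}|\phi_j|$ have mean $\bar N\le C\delta_1$.

Choose $j$ with probability proportional to $N_j$. Then $\bar N\phi_j/N_j$ has mean $F$ and is bounded by $\bar N$. Lemma 1 gives

$$\|F\|_\rho^2\le32\|F\|_n^2+C\delta_1^2\log^3n/n .$$

Finally, $F=u_t-\bar u_{t_*}-\zeta_{t_*}$. By (13), (c), (d) and the bound $\|\bar u_{t_*}\|_\rho\le\Lambda/t_*$,

$$\|u_t\|_\rho^2\le C\Lambda^2\big(n^{-2+2/d}+n^{-2+4/d-20\varepsilon}\log^3n\big).$$

This proves (ii). ∎

***Integrable residual derived from the F-Principle.*** Put $r=4s=2d+2$. On $\mathcal V$ we have $\|f^*\|_{H^r}^2\asymp\sum_k\gamma_k^{-4}\|f^*_k\|^2$. This strengthened FP-energy is our measure of low-frequency dominance.

**Theorem 2.** *Let $d\ge10$. In each of the two cases below, let $n\ge n_0$ and $m\ge n^4$. With probability at least $1-n^{-\varepsilon/2}$, every trajectory converges to an interpolant and*

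$$\|f_{\theta(t)}-f^*\|_\rho^2\le C\|f^*\|_{H^r}^2\,n^{-2+4/d}\qquad(n\le t\le\infty).$$

(A) *The density $p$ is smooth and strictly positive, $f^*\in\mathcal V\cap H^r$, and $\alpha\ge C\|f^*\|_{H^r}$. The constants $C,n_0$ depend only on $d$ and $p$.*

(B) *The density is $p=1$, and $\alpha>0$ and $\beta\in\mathbb R^{d+1}\setminus\{0\}$ are arbitrary. The target is $f^*(x)=\beta\cdot x+h(x)$, with $h\in\mathcal V$ and $\|h\|_{H^r}\le\eta_0\alpha$. The constants $\eta_0>0$, $C$ and $n_0$ depend only on $d$ and $|\beta|/\alpha$. In this case, the components of the final input weights along $\beta$ and orthogonal to $\beta$ also satisfy*

$$\|w^\parallel(\infty)\|_m\ge\sqrt{|\beta|/\alpha}-2,\qquad\|w^\perp(\infty)\|_m\le2. \tag{15}$$

Case (A) covers all scales from a fixed constant up to the kernel regime with one bound. In case (B) with small $\alpha$, the weights grow by an arbitrarily large factor and condense along $\beta$.

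We need a decay estimate for (6). Its strategy, interpolation supported by a higher-order energy, is that of [11]. To handle both signs of neurons, we allow the highest norm of $\mu_\pm$ to grow.

Let $p$ be smooth and positive. For every real $q$,

$$\|\mathcal T(pv)\|_{H^{q+s+1}}\asymp\|v\|_{H^q}\qquad(v\in\mathcal V). \tag{16}$$

To check this, let $\Pi$ be the orthogonal projection onto $\mathcal V$, and consider $v\mapsto\Pi(pv)$ on the $H^q$ closure of the smooth elements of $\mathcal V$. Up to a finite-rank operator with smooth range, it multiplies even functions by the even part of $p$ and fixes linear functions. It is therefore Fredholm of index zero, and its null vectors are smooth. A null vector satisfies $\int pv^2d\tau=0$, so the map is invertible. Since $\mathcal T=\mathcal T\Pi$, the bounds on $\hat\sigma_k$ give (16).

If $f^*$ is smooth, so is the solution of (6). Indeed, on bounded time intervals $\mu_\pm$ is bounded, by (5). A bound on $\mu_\pm$ in $C^k$, or in $L^\infty$ when $k=0$, bounds $g$ in $H^{k+2s+2}\subset C^{k+3}$. The characteristics of (6) then bound $\mu_\pm$ in $C^{k+1}$.

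Let $Z^I$ denote a product of $|I|$ infinitesimal rotations of $\mathbb S$. These products define equivalent Sobolev norms and commute with $\mathcal T$. A single rotation $Z$ satisfies $Z\mathcal L_Mg=\mathcal L_{ZM}g+\mathcal L_MZg$. We use Moser's inequality [21, Chapter 13, §3]:

$$\|\nabla^i\phi\,\nabla^j\psi\|_{L^2}\le C\big(\|\phi\|_\infty\|\psi\|_{H^k}+\|\phi\|_{H^k}\|\psi\|_\infty\big),\qquad i+j\le k .$$

Apply $Z^I$ to the equation for $\mu_\pm$ and pair it with $\phi=Z^I\mu_\pm$. The highest-order term is controlled by the identity $\int\phi\operatorname{div}(\phi\nabla g)=\frac12\int\phi^2\Delta g$. Moser's inequality controls the other terms. In the equivalent norms, this gives

$$\frac d{dt}\|\mu_\pm\|_{H^k}\le C\|g\|_{C^2}\|\mu_\pm\|_{H^k}+C\|\mu_\pm\|_\infty\|g\|_{H^{k+2}}. \tag{17}$$

**Lemma 3.** *Let $p$ be smooth and positive, let $f^*\in\mathcal V$ be smooth, and let $A\ge1$. There are $\eta_1,C>0$, depending only on $d,p,A$, with the following property. Suppose that at some time $t_0$,*

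$$M\ge1/A,\qquad\|\mu_\pm\|_{H^r}\le A,\qquad\eta:=\|\bar u_{t_0}\|_{H^r}\le\eta_1 .$$

*Then $\|\bar u_{t_0+t}\|_\infty\le C\eta(1+t)^{-3/2}$ for all $t\ge0$.*

*Proof.* Take $t_0=0$ and $\eta>0$. Let $K\ge2$ be a constant to be fixed below. Work on the largest interval on which $\|\bar u\|_{H^r}\le K\eta$ and $M\ge1/(2A)$. The constants $C,c$ do not depend on $K$, provided that $K\eta$ is small.

*Decay of low norms.* By (6) and (16),

$$\frac d{dt}\|\bar u\|_\rho^2=-2\int M(2g^2+|\nabla g|^2)\,d\tau\le-c\|g\|_{H^1}^2\le-c\|\bar u\|_{H^{-s}}^2. \tag{18}$$

Interpolation gives $\|\bar u\|_{L^2}\le C\|\bar u\|_{H^{-s}}^{4/5}\|\bar u\|_{H^r}^{1/5}$. So $y=\|\bar u\|_\rho^2/(K\eta)^2$ satisfies $\dot y\le-cy^{5/4}$, and $y\le C(1+t)^{-4}$. A second interpolation, Sobolev embedding and (16) give

$$\begin{aligned}\|g\|_{C^1}&\le C\|\bar u\|_{L^2}\le CK\eta(1+t)^{-2},\\ \|\bar u\|_\infty+\|g\|_{C^3}&\le C\|\bar u\|_{H^s}\le CK\eta(1+t)^{-3/2}.\end{aligned} \tag{19}$$

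*The neuron densities.* By (19), $\int\|g\|_{C^3}dt\le CK\eta$. The characteristics of (6) then give $\|\mu_\pm\|_{C^1}\le C$. Hence $\|\partial_tM\|_\infty\le C\|g\|_{C^2}$, and

$$M\ge1/A-CK\eta\ge3/(4A).$$

Since $\|g\|_{H^{r+2}}\le CK\eta$, inequality (17) gives $\|M\|_{H^r}\le C(1+K\eta t)$.

*The high norm.* For $|I|\le r$,

$$\frac12\frac d{dt}\|Z^I\bar u\|_\rho^2=-\big\langle\mathcal T(pZ^I\bar u),\,Z^I\mathcal L_Mg\big\rangle_{L^2(\tau)}.$$

The commutator $[Z^I,p]$ has order at most $r-1$. By (16),

$$\|\mathcal T(pZ^I\bar u)-Z^Ig\|_{H^1}\le C\|\bar u\|_{H^{r-1-s}}\le C\|g\|_{H^r}.$$

By Moser's inequality and (19),

$$\begin{aligned}\|Z^I\mathcal L_Mg-\mathcal L_MZ^Ig\|_{H^{-1}}&\le C\big(\|M\|_{C^1}\|g\|_{H^r}+\|M\|_{H^r}\|g\|_{C^1}\big)\\&\le C\|g\|_{H^r}+\frac{C(K\eta)^2}{1+t}.\end{aligned}$$

The form of $\mathcal L_M$ is bounded and coercive on $H^1$. Sum over $I$, and interpolate $H^r$ between $H^1$ and $H^{r+1}$:

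$$\begin{aligned}\frac d{dt}\sum_{|I|\le r}\|Z^I\bar u\|_\rho^2&\le-c\|g\|_{H^{r+1}}^2+C\|g\|_{H^r}^2+\frac{C(K\eta)^4}{(1+t)^2}\\&\le C\|g\|_{H^1}^2+\frac{C(K\eta)^4}{(1+t)^2}.\end{aligned}$$

By (18), $\int\|g\|_{H^1}^2dt\le C\eta^2$. Thus $\|\bar u\|_{H^r}^2\le C_1\eta^2(1+K^4\eta^2)$ for some $C_1\ge1$. Choose $K^2=4C_1$, and then choose $\eta_1$ small. Both conditions that define our interval are strictly improved, so the interval is $[0,\infty)$. Now (19) proves the lemma. ∎

*Proof of Theorem 2.* By Theorem 1, the main task is to bound $\Lambda$. We may assume that the target is smooth. Our uniform bounds on the population flow pass to $H^r$ targets by truncating the harmonic expansion and using continuous dependence.

In case (A), apply Lemma 3 at $t_0=0$, where $\mu_\pm=\frac12$ and $\bar u_0=-f^*$. After restoring $\alpha$, it gives $\Lambda\le C\|f^*\|_{H^r}/\alpha$, as required.

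In case (B), first let $h=0$. For such a target the population network acts as a linear network [22], and the flow is explicit. Put $\hat\beta=\beta/|\beta|$ and $z=\hat\beta\cdot\omega$, and consider

$$\bar a=\varsigma\cosh\lambda+z\sinh\lambda,\qquad\hat\beta\cdot\bar w=z\cosh\lambda+\varsigma\sinh\lambda,\qquad\bar w^\perp=\omega^\perp. \tag{20}$$

The law of $(\bar a,\bar w)$ is invariant under a global change of sign. Hence

$$\bar f(x)=\tfrac12\mathbb E[\bar a\bar w]\cdot x=\frac{d+2}{4(d+1)}\sinh(2\lambda)\,\hat\beta\cdot x .$$

Since $\int x\,\sigma(w\cdot x)\,d\tau=w/(2d+2)$, formula (20) solves (2) when

$$\dot\lambda=\frac1{2d+2}\Big(|\beta|-\frac{d+2}{4(d+1)}\sinh2\lambda\Big),\qquad\lambda(0)=0 .$$

So $\lambda$ increases to the zero $\lambda_\infty$ of the right side, and $\bar u_t\to0$ in $H^r$. The densities $\mu_\pm$ are produced by a fixed smooth potential acting for the bounded time $\lambda$. Hence there is $A=A(d,|\beta|)$ such that $M\ge2/A$ and $\|\mu_\pm\|_{H^r}\le A/2$ at all times. Choose $t_0$ with $\|\bar u_{t_0}\|_{H^r}\le\eta_1/2$.

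Now let $\|h\|_{H^r}\le1$. On $[0,t_0]$, the norms $\|\bar u\|_\infty$, $\|g\|_{C^2}$ and $\|\mu_\pm\|_\infty$ are bounded uniformly in $h$, by (4) and (5). Moreover,

$$\|g\|_{H^{r+3}}\le C\|\bar u\|_{H^r}\le C\big(1+\|\mu_+\|_{H^{r+1}}+\|\mu_-\|_{H^{r+1}}\big).$$

So (17) bounds $\mu_\pm(t_0)$ in $H^{r+1}$. As $\|h\|_{H^r}\to0$, these densities converge weakly to those for $h=0$, by continuous dependence. By compactness they converge in $H^r$, and so does $\bar u_{t_0}$.

For small $\eta_0$, Lemma 3 therefore applies at $t_0$ and gives $\Lambda\le C(d,|\beta|)$. Also $\|f^*\|_{H^r}\ge c|\beta|$ for small $\eta_0$. This proves interpolation and the error bound.

It remains to prove (15). By Lemma 3, the population neurons move by at most $C(d,|\beta|)\|\bar u_{t_0}\|_{H^r}$ after time $t_0$. Take $t_0$ larger and then $\eta_0$ smaller, so that their limits lie within $\frac12$ of (20) at $\lambda_\infty$. By Theorem 1(iii), $\theta(\infty)$ is then within distance $1$ of that configuration in $\|\cdot\|_m$.

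In (20) we have $|\bar w^\perp|\le1$. The mean of $(\hat\beta\cdot\bar w)^2$ over each antisymmetric pair is at least $\sinh^2\lambda_\infty\ge|\beta|-\frac12$. This gives (15). ∎

***Discussion.*** For the networks and targets of Theorem 2, the explanation proposed in [4] holds without linearization. The F-Principle makes the population residual decay fast enough to keep the neurons spread over the sphere. Neurons that remain spread can then finish the fit with very little further motion.

One part of the linear theory does not carry over: finite FP-energy does not keep the weights bounded. For a unit vector $v$, the even function $(1-(v\cdot x)^2)^{3/8}$ lies in $H^s$ but is not Lipschitz. A network has Lipschitz constant at most $\alpha\|\theta\|_m^2/2$. At fixed $\alpha$, the weights of every interpolant of this target therefore diverge as the samples fill the sphere. Some stronger form of low-frequency dominance is needed for $\Lambda<\infty$, although we do not claim that $H^{2d+2}$ is the weakest one.

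We also do not claim that the conditions $d\ge10$ and $m\ge n^4$ are sharp, and our constants depend on $d$. We have not treated label noise, biases, deeper networks, or general smooth targets at small output scale. In the last case, Theorem 1 shows that any overfitting at large $n$ and $m\ge n^4$ must be accompanied by a non-integrable residual in the deterministic model (6).
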